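# Optimal Approximation of VC Reduction in Nurture-then-Nature Teaching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Nurture-then-Nature teaching, a teacher gives a learner $B$ examples before it goes on to learn from i.i.d. data. A teacher who does not know the data distribution aims to minimize the VC dimension of the surviving version space. This problem has been solved for a few geometric classes, and its approximability for general classes was left open. We determine it for finite classes. Our deterministic teacher uses $\lceil 3B\ln|\mathcal H|\rceil$ examples and reaches VC dimension at most $2d$, where $d$ is the optimum for budget $B$. It runs in quasi-polynomial time, and in polynomial time for bounded $d$. Unless NP has quasi-polynomial time algorithms, the logarithmic overhead is necessary and the factor $2$ is optimal, even if the overhead is almost polynomial. We also find the trade-off below this threshold: reaching $2d-s$ costs an overhead of $2^{\Theta(s^2/d)}$, up to polylogarithmic factors. When the distribution is known, the same method gives nearly optimal expected risk without a datamodel assumption.

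## 1 INTRODUCTION

Machine teaching asks for a small dataset that leads a learner to a target concept (Goldman & Kearns, 1995). Often there is no time to teach the concept in full. An instructor who trains quality inspectors, for example, can show only a few parts before the trainees start work. The lessons should then make the remaining task easy to learn from experience.

The paper *Optimal Dataset Design for Nurture-then-Nature Teaching*, cited below as [NtN], formalizes this situation. Its Theorem 1 tells an instance agnostic teacher to minimize the VC dimension of the version space, but gives no general way to do so. For finite classes, its Theorem 2 instead approximately maximizes the number of eliminated hypotheses, which can miss the optimal VC dimension by an unbounded factor (Remark 1). Its conclusion poses the design of approximation algorithms as an open problem. We therefore ask:

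*How closely can an efficient teacher approach the optimal VC reduction on an arbitrary finite class?*

Our contributions cover both levels of knowledge considered in [NtN].

1. In the **Instance Agnostic** setting, we give a factor $2$ approximation with logarithmic budget overhead (Theorem 1). We prove that both are optimal, and that polylogarithmic overhead buys exactly $2d-\Theta(\sqrt{d\log d})$ (Theorem 2).

2. In the **Instance Aware** setting, we approximate the optimal expected risk of a version space learner to any accuracy in polynomial time, again with a larger budget (Theorem 3).

Theorems 1 and 2 together are our main result. All proofs are in the appendix.

## 2 RELATED WORKS

Finding a smallest complete teaching set is equivalent to Set Cover (Goldman & Kearns, 1995). Kobayashi & Shinohara (2009) study a limited budget without a second learning phase. The closest work to ours is [NtN], which introduces the VC reduction objective and gives explicit teaching sets for rectangles and homogeneous linear classifiers. To our knowledge, no approximation guarantee for this objective was known for general finite classes.

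Computing the VC dimension of a given class takes quasi-polynomial time and is LOGNP-complete (Papadimitriou & Yannakakis, 1996). Manurangsi & Rubinstein (2017) and Manurangsi (2022) prove hardness of approximating it. Those lower bounds disappear once sufficient quasi-polynomial time is allowed. Our threshold at $2$ has a different cause: it persists for teachers that have time to compute VC dimensions exactly.

We use several known techniques. Our algorithm adapts the reweighting method of Clarkson (1995) and Brönnimann & Goodrich (1995), a relative of which appears in black-box teaching (Dasgupta et al., 2019). In those works an optimal solution must hit every violated constraint. Here it need only eliminate a fraction of the hypotheses in each witness. Our hardness proof decodes Label Cover from lists of labels, as in Feige (1998) and Kortsarz (2001). Its new ingredient is a family of Hamming balls whose intersections have small VC dimension. Proposition 1 adapts an argument of Ko (1983). Optimizing over sampled scenarios, as in Section 5, is standard in stochastic covering; see Swamy (2008).

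## 3 PROBLEM FORMULATION

### 3.1 THE LEARNER AND THE ENVIRONMENT

Let $\mathcal X$ be finite and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, with $|\mathcal H|\ge2$, be given as a table of size $N=|\mathcal X||\mathcal H|$. Fix a target $h^*\in\mathcal H$. The error set of $h$ is $E_h=\{x:h(x)\ne h^*(x)\}$, and its risk under a distribution $P$ on $\mathcal X$ is $R_P(h)=P(E_h)$.

All examples are labeled by $h^*$, so we identify a dataset with a set $T\subseteq\mathcal X$. Its version space is
$$\mathcal V(T)=\{h\in\mathcal H:E_h\cap T=\emptyset\}.$$

### 3.2 THE TEACHER

The teacher knows $\mathcal H$, $h^*$ and a budget $1\le B\le|\mathcal X|$. Define
$$\mathrm{OPT}_B=\min_{|T|\le B}\mathrm{VC}(\mathcal V(T)).$$

**Definition 1** (Ratio and overhead). *A teacher has ratio $\alpha$ and overhead $\beta$ if its output always satisfies $\mathrm{VC}(\mathcal V(T))\le\alpha\,\mathrm{OPT}_B$ and $|T|\le\beta B$.*

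Quasi-polynomial time means deterministic time $2^{(\log N)^{O(1)}}$, and QP is the corresponding complexity class.

### 3.3 THE NURTURE-THEN-NATURE SETTING

**Phase I (Nurture):** The teacher presents $T$, and the learner retains $\mathcal V(T)$.

**Phase II (Nature):** The learner receives $S\sim P^n$. Its final error is $\max_{h\in\mathcal V(T\cup S)}R_P(h)$.

## 4 INSTANCE AGNOSTIC TEACHING SETTING

**Teaching objective:** Let $\epsilon(T)$ be the smallest bound on the final error that holds with probability at least $1-\delta$ under every $P$. Equation (5) and Theorem 1 of [NtN] replace $\epsilon(T)$ by
$$F(T)=\frac{\mathrm{VC}(\mathcal V(T))+\ln(1/\delta)}{n}.$$
The learner of Hanneke (2016), run on $\mathcal V(T)$, has error $O(F(T))$. An arbitrary consistent hypothesis can lose a further logarithmic factor, so we give guarantees for $F$ and $\epsilon$ separately.

**Remark 1.** Minimizing $|\mathcal V(T)|$ does not approximate $\mathrm{OPT}_B$. Let $|Q|=k$ and take the error sets

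- $\emptyset$;
- $\{x_0\}\cup A$ for all $A\subseteq Q$;
- $\{y_i,z_{ij}\}$ for $i\le2^k$ and $j\le2^{k+1}$.

Teaching $x_0$ alone leaves VC dimension $1$. With any budget up to $2^k$, both greedy and exact minimization of $|\mathcal V(T)|$ choose only points $y_i$. They leave VC dimension at least $k=\Theta(\log N)$.

### 4.1 A FACTOR TWO TEACHER

Our teacher submits candidate datasets to an *examiner*. The examiner either accepts $T$, or rejects it and returns a probability distribution $\mu$ on $\mathcal V(T)$.

---
**Algorithm 1** Reweight

**Require:** budget $B$, parameter $p\in(0,1]$, an examiner.

1. Set $\theta=2p/(3B)$ and $w(x)=1$ for all $x\in\mathcal X$.
2. Call $h$ *heavy* if $w(E_h)\ge\theta\,w(\mathcal X)$. Starting from $T=\emptyset$, repeatedly add a point that eliminates the most remaining heavy hypotheses, until none remains.
3. If the examiner accepts $T$, return it.
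4. Otherwise, multiply each $w(x)$ by $1+\frac12\mu\{h:x\in E_h\}$ and go to step 2.
---

To reduce VC dimension, the examiner looks for $2d+1$ points shattered by $\mathcal V(T)$, and picks one hypothesis for each of their labelings. Any dataset that reaches VC dimension $d$ eliminates at least half of these hypotheses. We do not know which half, but that is enough to move weight toward an optimal dataset.

**Theorem 1** (Approximate VC reduction). *There are deterministic teachers with the following guarantees for every finite class, target and budget.*

*(a) In time $N^{O(\mathrm{OPT}_B+1)}$, the teacher finds $T$ with*
$$\mathrm{VC}(\mathcal V(T))\le2\,\mathrm{OPT}_B,\qquad |T|\le\lceil3B\ln|\mathcal H|\rceil.$$

*(b) Given integers $0\le s\le d$ with $\mathrm{OPT}_B\le d$, in time $N^{O(d+1)}$ the teacher finds $T$ with*
$$\mathrm{VC}(\mathcal V(T))\le2d-s,\qquad |T|\le\left\lceil6\,e^{2(s+1)^2/(d+1)}B\ln|\mathcal H|\right\rceil.$$

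*Both run in quasi-polynomial time. Both run in polynomial time given an oracle that finds a shattered set of a requested size in a version space, or reports that none exists.*

**Corollary 1.** *The dataset $T$ of Theorem 1(a) satisfies $F(T)\le2\min_{|T'|\le B}F(T')$. If $\mathrm{OPT}_B\ge2$ and $\delta\le1/4$, it also satisfies $\epsilon(T)\le O(\log 2n)\min_{|T'|\le B}\epsilon(T')$.*

### 4.2 OPTIMALITY OF THE RATIO AND THE BUDGET

The factor $2$ arises because a Hamming ball of radius $d$ fills most of a cube whose dimension is well below $2d$. The next theorem shows that every efficient teacher meets this obstacle.

**Theorem 2** (Matching hardness). *Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. There is an absolute constant $c>0$ such that, for any fixed $\varepsilon,\gamma\in(0,1)$, no quasi-polynomial time teacher achieves any of the following.*

*(a) Ratio $2-\varepsilon$ with overhead $2^{(\log N)^{1-\gamma}}$.*

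*(b) VC dimension at most $2d-s(d)$ with overhead $2^{c\,s(d)^2/d}(\log N)^{O(1)}$, whenever it is given an integer $d\ge\mathrm{OPT}_B$. Here $s(d)\le d$ is any integer-valued function, computable in time polynomial in $d$, with $s(d)/\sqrt{d\log d}\to\infty$.*

*(c) Any finite ratio with overhead $(1-\varepsilon)\ln|\mathcal H|$.*

| Target VC dimension | Sufficient overhead | Insufficient overhead |
|---|---|---|
| $2d$ | $O(\log\lvert\mathcal H\rvert)$ | $(1-\varepsilon)\ln\lvert\mathcal H\rvert$ |
| $2d-O(\sqrt{d\log d})$ | $\mathrm{polylog}\,N$ | $(1-\varepsilon)\ln\lvert\mathcal H\rvert$ |
| $2d-s$, with $s=\omega(\sqrt{d\log d})$ | $2^{O(s^2/d)}\log\lvert\mathcal H\rvert$ | $2^{cs^2/d}\,\mathrm{polylog}\,N$ |
| $(2-\varepsilon)d$ | $2^{O(1+\varepsilon^2d)}\log\lvert\mathcal H\rvert$ | $2^{(\log N)^{1-\gamma}}$ |

Table 1: The cost of VC reduction in quasi-polynomial time, when budget $B$ can reach dimension $d$.

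### 4.3 THE RUNNING TIME

A teacher outputs only a dataset, so it might conceivably avoid estimating any VC dimension. The next result limits this possibility.

**Proposition 1.** *Suppose a deterministic polynomial time teacher has constant ratio $\alpha$ and overhead $N^{o(1)}$. Then for all $m$ and $t$, there is a circuit of size $m^{O(1)}$ that distinguishes $m\times m$ tables of VC dimension at most $t$ from those of VC dimension greater than $\alpha(t+1)$.*

Manurangsi (2022) rules out polynomial time constant factor approximation of the VC dimension under the randomized Exponential Time Hypothesis. That result concerns algorithms rather than circuits, so Proposition 1 is evidence, under a non-uniform assumption, that superpolynomial time is needed.

## 5 INSTANCE AWARE TEACHING SETTING

**Expected risk:** A teacher who knows $P$ aims to minimize
$$L(T)=\mathbb E_{S\sim P^n}\max_{h\in\mathcal V(T\cup S)}R_P(h).$$
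Theorem 6 of [NtN] solves the instance aware problem assuming that risk is exactly linear in the indicator vector of the training set. For version space learners we can replace this assumption with a budget overhead. The examiner now simulates the Nature phase and returns the worst surviving hypotheses.

**Theorem 3.** *Let $P$ and $\gamma,\xi\in(0,1]$ be rational. There is a randomized teacher, running in time polynomial in the input length, $n$, $1/\gamma$ and $1/\xi$, that with probability at least $0.99$ finds $T$ with*
$$L(T)\le(1+\gamma)\min_{|T'|\le B}L(T')+\xi,\qquad |T|\le\left\lceil\frac{3B\ln|\mathcal H|}{\gamma}\right\rceil.$$

## 6 LIMITATIONS & CONCLUSION

We have shown that budgeted VC reduction on finite classes has approximation threshold $2$, and have determined the order of the second-order term. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. Our teachers exceed the budget of the teacher they are compared with, as Theorem 2(c) requires. They work with explicitly given classes, and we have not evaluated them experimentally.

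Two questions remain. The first is the exact constant in the exponent of the overhead $2^{\Theta(s^2/d)}$. The second is whether the factor $O(\log 2n)$ in Corollary 1 can be reduced.

# A APPENDIX: PROOFS

## A.1 THE FACTOR TWO TEACHER

**Lemma 1.** *Every candidate $T$ in Algorithm 1 has size at most $\lceil\frac{3B}{2p}\ln|\mathcal H|\rceil$. Suppose there is a set $T^*$ with $|T^*|\le B$ such that every returned $\mu$ satisfies $\mu(\mathcal V(T^*))\le1-p$. Then there are at most $14B\ln|\mathcal X|/p$ rejections.*

*Proof.* A point drawn with probability proportional to $w$ eliminates each heavy hypothesis with probability at least $\theta$. Hence every greedy step removes at least a $\theta$ fraction of those remaining. Since $h^*$ is not heavy, fewer than one remains after $\lceil\theta^{-1}\ln|\mathcal H|\rceil$ steps.

Consider a rejection, and put $f(x)=\mu\{h:x\in E_h\}$. No hypothesis in $\mathcal V(T)$ is heavy, so
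$$\sum_xw(x)f(x)=\mathbb E_{h\sim\mu}\,w(E_h)\le\theta\,w(\mathcal X).$$
Thus $\ln w(\mathcal X)$ increases by at most $\theta/2=p/(3B)$.

On the other hand, $\sum_{x\in T^*}f(x)\ge1-\mu(\mathcal V(T^*))\ge p$. Concavity gives $\ln(1+f/2)\ge f\ln(3/2)$ for $f\in[0,1]$. So $\sum_{x\in T^*}\ln w(x)$ increases by at least $p\ln(3/2)$. After $R$ rejections,
$$Rp\ln\tfrac32\le\sum_{x\in T^*}\ln w(x)\le B\ln w(\mathcal X)\le B\ln|\mathcal X|+\tfrac13Rp.$$
The claim follows from $\ln\frac32-\frac13>\frac1{14}$. ∎

**Proof of Theorem 1.** We begin with (b). Put $k=2d-s+1\ge d+1$. If $2^k>|\mathcal H|$, return $T=\emptyset$. Otherwise run Algorithm 1 with
$$p=2^{-k}\sum_{i>d}\binom ki\ge\frac1{|\mathcal H|}.$$
The examiner accepts if $\mathcal V(T)$ shatters no set of $k$ points. If it finds such a set, it chooses one hypothesis of $\mathcal V(T)$ for each labeling and returns the uniform distribution on these $2^k$ hypotheses.

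Let $T^*$ attain $\mathrm{OPT}_B\le d$. By Sauer's lemma, $\mathcal V(T^*)$ realizes at most $\sum_{i\le d}\binom ki$ labelings of any $k$ points. Hence $\mu(\mathcal V(T^*))\le1-p$, and Lemma 1 applies. The accepted set has $\mathrm{VC}(\mathcal V(T))\le k-1=2d-s$.

There are polynomially many rounds, and each adds $O(k)$ bits to each weight. Exhaustive search implements the examiner in time $|\mathcal X|^kN^{O(1)}$, where $k\le\log_2|\mathcal H|$. This proves the claims about time.

To bound $p$, let $q=(d+1)/k$. A binomial distribution with integer mean has that mean as a median (Kaas & Buhrman, 1980). So the event of at least $d+1$ successes has probability at least $1/2$ under $\mathrm{Bin}(k,q)$, and probability $p$ under $\mathrm{Bin}(k,1/2)$. Data processing for relative entropy, followed by $\mathrm{KL}\le\chi^2$, gives
$$\tfrac12\ln\tfrac1p-\ln2\le k\,\mathrm{KL}\big(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le k(2q-1)^2=\frac{(s+1)^2}{k}.$$
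Thus $1/p\le4e^{2(s+1)^2/(d+1)}$, which proves (b).

For (a), take $s=0$, so that $p=1/2$ by symmetry. Try $d=0,1,2,\ldots$, abandoning a run when it exceeds the rejection bound of Lemma 1. The first successful run has $d\le\mathrm{OPT}_B$. ∎

**Proof of Corollary 1.** The bound on $F$ is immediate. The bound for consistent learners (Blumer et al., 1989) gives
$$\epsilon(T)\le\min\left\{1,\ O\!\left(\frac{\mathrm{OPT}_B\log2n+\ln(1/\delta)}n\right)\right\}.$$

Now let $|T'|\le B$. Then $\mathcal V(T')$ shatters points $x_0,\ldots,x_m$, where $m=\min\{\mathrm{OPT}_B-1,n\}\ge1$. Give each of $x_1,\ldots,x_m$ mass $1/(4n)$, and put the rest on $x_0$. By Markov's inequality, with probability at least $1/2$ at least half of these $m$ points are unseen. Some surviving hypothesis errs on all the unseen ones, so $\epsilon(T')\ge m/(8n)$.

Alternatively, give $x_1$ mass $a=\min\{\frac12,\frac{\ln(1/\delta)}{2n}\}$ and put the rest on $x_0$. Then $x_1$ is unseen with probability $(1-a)^n>e^{-2an}\ge\delta$, so $\epsilon(T')\ge a$. Together these give $\epsilon(T')=\Omega(\min\{1,(\mathrm{OPT}_B+\ln(1/\delta))/n\})$. ∎

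## A.2 HAMMING BALLS WITH SIMPLE INTERSECTIONS

In our reduction, deleting one small Hamming ball from a cube lowers its VC dimension. The points used to delete balls also belong to $\mathcal X$, so they could enlarge a shattered set. Part (ii) of the next lemma prevents this.

**Lemma 2.** *Let $k,\sigma$ be positive integers with $10\sqrt k\le\sigma\le k$, and set*
$$\ell=\left\lfloor\frac{\sigma^2}{100k}\right\rfloor,\qquad M=2^\ell,\qquad J=\left\lfloor\frac{8k^2}{\sigma^2}\right\rfloor.$$
*In time $2^{O(k)}$ one can find $c_1,\ldots,c_M\in\{\pm1\}^k$ such that the balls $K_a=\{v\in\{\pm1\}^k:\langle v,c_a\rangle\ge\sigma\}$ satisfy the following.*

*(i) Every $v$ lies in $K_a$ for at most $J$ indices $a$.*

*(ii) If $\emptyset\ne A\subseteq[M]$ and $\bigcap_{a\in A}K_a$ is nonempty and shatters $I\subseteq[k]$, then $|I|+|A|\le k/2$.*

*Proof.* The parameters satisfy
$$1\le\ell\le0.01k,\qquad J\le0.08k,\qquad (J+1)\ell\le0.09k.\tag{1}$$

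*(Choosing the centers.)* We arrange that
$$\Big\|\sum_{a\in A}c_a\Big\|_2^2\le8|A|k\qquad\text{whenever }1\le|A|\le J+1.\tag{2}$$
Choose all entries independently and uniformly. If $G$ is a sum of $j$ independent uniform signs and $Z$ is an independent standard Gaussian, then
$$\mathbb Ee^{G^2/(4j)}=\mathbb Ee^{ZG/\sqrt{2j}}\le\mathbb Ee^{Z^2/4}=\sqrt2.$$
By Markov's inequality, a fixed $A$ violates (2) with probability at most $2^{k/2}e^{-2k}$. There are at most $M^{J+1}\le2^{0.09k}$ such sets, so the expected number of violations is below one.

Now fix the $Mk$ entries one at a time, never increasing the conditional expectation. For each $A$, the squared norm remains a sum of $k$ independent integer variables in $[0,|A|^2]$. Its conditional distribution can be computed exactly by convolution. The total time is $2^{O(k)}$.

*(Part (i).)* If $v$ lies in $j=J+1$ balls, then Cauchy–Schwarz and (2) give $\sigma j\le\sqrt k\sqrt{8jk}$. Thus $j\le8k^2/\sigma^2$, a contradiction.

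*(Part (ii).)* Put $j=|A|\le J$ and $x=k-2|I|$. We must show that $x\ge2j$.

Take any $a_1,\ldots,a_m\in A$, repetitions allowed, and let $g=\sum_rc_{a_r}$. Since $I$ is shattered, some $v$ in the intersection has $v_ig_i=-|g_i|$ for all $i\in I$. Therefore
$$\sigma m\le\langle v,g\rangle\le\sum_{i\notin I}|g_i|-\sum_{i\in I}|g_i|.\tag{3}$$
The case $m=1$ gives $x\ge\sigma$, which suffices if $j\le\sigma/2$.

Assume $j>\sigma/2$. Then $t=\sigma j/(8k)>6$, so we can fix an even $m$ with $t^2/4\le m\le t^2$. For $b\in[-1,1]$, let $S_m$ be a sum of $m$ independent signs of mean $b$, and put $\varphi(b)=\mathbb E|S_m|$. The polynomial $\varphi$ is even, and $\varphi(0)\le\sqrt m$. The expectation is multilinear in the means of the signs and $S_{m-2}$ is an even integer, so
$$\varphi''(b)=m(m-1)\,\mathbb E\frac{|S_{m-2}+2|-2|S_{m-2}|+|S_{m-2}-2|}{4}=m(m-1)\Pr[S_{m-2}=0].$$
With $m-2=2r$, this probability equals $\binom{2r}r4^{-r}(1-b^2)^r\le(m-1)^{-1/2}$. Hence $0\le\varphi''\le m^{3/2}$, and
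$$\varphi(0)\le\varphi(b)\le\varphi(0)+\tfrac12m^{3/2}b^2.\tag{4}$$

Draw $a_1,\ldots,a_m$ independently and uniformly from $A$. Then $\mathbb E|g_i|=\varphi(b_i)$, where $b_i=\frac1j\sum_{a\in A}c_{a,i}$. By (2), $\sum_ib_i^2\le8k/j$. Taking expectations in (3), and using (4) and $x\ge0$, we obtain
$$\sigma m\le x\sqrt m+\frac{4k\,m^{3/2}}j.$$
Since $t/2\le\sqrt m\le t$, it follows that
$$x\ge\sqrt m\Big(\sigma-\frac{4k\sqrt m}j\Big)\ge\frac t2\cdot\frac\sigma2=\frac{\sigma^2j}{32k}\ge2j.\qquad∎$$

## A.3 OPTIMALITY OF THE RATIO AND THE BUDGET

We use the following consequence of the PCP theorem and parallel repetition (Raz, 1998; Feige, 1998, Section 2).

**Label Cover:** There is a constant $\kappa\in(0,1]$ with the following property. Given $\ell\ge1$ and a 3CNF formula of size $\nu$, one can construct in time $\nu^{O(\ell)}$ a regular bipartite multigraph with sides $U,W$ of equal size. Each edge $e$ carries a map $\pi_e:[7]^\ell\to[2]^\ell$ that is a coordinatewise product of maps $[7]\to[2]$. A labeling assigns $\alpha_u\in[7]^\ell$ to each $u\in U$ and $a_w\in[2]^\ell$ to each $w\in W$. It satisfies $e=(u,w)$ if $\pi_e(\alpha_u)=a_w$.

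- If the formula is satisfiable, some labeling satisfies every edge.
- Otherwise, every labeling satisfies at most a $2^{-\kappa\ell}$ fraction of the edges.

Feige's graph is biregular with unequal sides. To equalize them, replace each left vertex by $|W|$ clones and each right vertex by $|U|$ clones, and join all clones of adjacent vertices. Choosing a random clone of each vertex shows that the optimal fraction is unchanged.

**Lemma 3.** *Let $d,s$ be positive integers with $20\sqrt d\le s\le d$. A 3CNF formula of size $\nu$ can be transformed in time $\nu^{O(d)}$ into an instance $(\mathcal H,h^*,B)$ with the following properties.*

1. *If the formula is satisfiable, then $\mathrm{OPT}_B\le d$.*
2. *Otherwise, every $T$ with $\mathrm{VC}(\mathcal V(T))\le2d-s$ has $|T|\ge2^{\kappa s^2/(1000d)}B$.*

*Proof.* Put $\sigma=s-1$ and $k=2d-\sigma$. Then $k\ge\sigma\ge0.95s\ge10\sqrt k$, so Lemma 2 applies. Its parameter $\ell$ satisfies
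$$\ell\ge\frac{\sigma^2}{200k}\ge\frac{s^2}{500d}.\tag{5}$$
A vector outside $K_a$ agrees with $c_a$ in fewer than $(k+\sigma)/2=d$ coordinates. Consequently,
$$\mathrm{VC}\big(\{\pm1\}^k\setminus K_a\big)\le d-1.\tag{6}$$

*(Construction.)* Take the Label Cover instance for this $\ell$, identify $[2]^\ell$ with $[M]$, and set $B=|U|+|W|$. The domain has two kinds of points.

- The *label points* are the pairs $(u,\alpha)\in U\times[7]^\ell$ and $(w,a)\in W\times[M]$.
- Each edge has $MB$ *blocks* of its own. Each block consists of $k$ new points, identified with $[k]$.

Relative to an edge $e=(u,w)$, we say that $(u,\alpha)$ is on the left side and has color $\pi_e(\alpha)$, and that $(w,a)$ is on the right side and has color $a$.

The class contains the target $h^*\equiv0$. Write $A(v)=\{a:v\in K_a\}$. For each edge $e$, each block $Q$ of $e$, each $v\in\{\pm1\}^k$ and each map $\chi:A(v)\to\{\text{left},\text{right}\}$, add a hypothesis $h_{Q,v,\chi}$. It errs exactly on

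- the points $i\in Q$ with $v_i=+1$, and
- for each $a\in A(v)$, the points of color $a$ on side $\chi(a)$ of $e$.

Each block contributes at most $2^{k+J}$ hypotheses, so the construction takes time $\nu^{O(d)}$.

*(Satisfiable case.)* Let $T^*$ consist of the $B$ label points of a labeling that satisfies all edges. Let $Y\ne\emptyset$ be shattered by $\mathcal V(T^*)$. Some hypothesis errs on all of $Y$. Hence there are an edge $e=(u,w)$ and a block $Q$ of $e$ such that $Y$ contains only points of $Q$ and label points of $u$ and $w$.

*Case 1: $Y\cap Q=\emptyset$.* Every hypothesis errs on at most $J$ label points of $w$, so $Y$ contains at most $J$ of them.

On the label points of $u$, every error set in $\mathcal H$ has the form $\pi^{-1}(A)$. Here $\pi$ is one of $2^{7\ell}$ product maps and $|A|\le J$. There are at most $2^{7\ell}M^{J+1}$ such sets, so $Y$ contains at most $7\ell+(J+1)\ell$ label points of $u$. By (1), $|Y|\le0.24k\le d$.

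*Case 2: there is a point $y\in Y\cap Q$.* Write $Y\setminus\{y\}=I\cup Z$, where $I\subseteq Q$ and $Z$ consists of label points. The surviving hypotheses that err at $y$ shatter $I\cup Z$, and all of them have the form $h_{Q,v,\chi}$. We show that $|I|+|Z|\le d-1$.

Suppose $Z=\emptyset$. The set $T^*$ contains a point of color $a_w$ on each side of $e$. It therefore eliminates every $h_{Q,v,\chi}$ with $v\in K_{a_w}$, and (6) gives $|I|\le d-1$.

Suppose $Z\ne\emptyset$. The hypotheses $h_{Q,v,\chi}$ never distinguish two points of the same color on the same side. They also never err on two points of the same color on opposite sides. So the points of $Z$ have distinct colors; let $A$ be the set of these colors. Those of our hypotheses that err on all of $Z$ form a nonempty family that shatters $I$, and each has $v\in\bigcap_{a\in A}K_a$. Lemma 2(ii) gives
$$|I|+|Z|\le k/2=d-\sigma/2\le d-1.$$

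In every case $|Y|\le d$, so $\mathrm{OPT}_B\le d$.

*(Unsatisfiable case.)* Suppose that $\mathrm{VC}(\mathcal V(T))\le2d-s=k-1$ and $|T|=\beta B$ with $\beta<2^{\kappa\ell/2}$. Since $|T|<MB$, every edge $e$ has a block $Q$ disjoint from $T$.

We claim that $T$ contains two points of the same color on opposite sides of $e$. Otherwise, for each color $a$, choose a side $\chi_0(a)$ on which $T$ has no point of that color. All the hypotheses $h_{Q,v,\chi_0|_{A(v)}}$ then survive. They shatter the $k$ points of $Q$, a contradiction.

Let $t_z$ be the number of label points of a vertex $z$ in $T$. By the claim, $t_z\ge1$. Label each vertex independently and uniformly from these points. The edge $(u,w)$ is satisfied with probability at least
$$\frac1{t_ut_w}\ge\frac4{(t_u+t_w)^2}.$$
By regularity, the average of $t_u+t_w$ over the edges is at most $|T|/|U|=2\beta$. By convexity, the expected fraction of satisfied edges is at least $\beta^{-2}>2^{-\kappa\ell}$. This contradicts unsatisfiability. Hence $\beta\ge2^{\kappa\ell/2}$, and (5) completes the proof. ∎

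**Proof of Theorem 2.** For (a) and (b), we apply Lemma 3 with $d$ polylogarithmic in $\nu$ and run the supposed teacher up to its time bound. We accept the formula if the output satisfies
$$\mathrm{VC}(\mathcal V(T))\le2d-s\qquad\text{and}\qquad|T|<2^{\kappa s^2/(1000d)}B.$$
Since $\log N=O(d\log\nu)$, the whole procedure takes quasi-polynomial time in $\nu$, including an exhaustive computation of the VC dimension. It never accepts an unsatisfiable formula. It remains to choose $d$ and $s$ so that it accepts all sufficiently large satisfiable formulas.

*(a)* We may assume that $\varepsilon$ is rational. Fix an integer $r>1/\gamma$, and take $d=\lceil\log\nu\rceil^r$ and $s=\lfloor\varepsilon d\rfloor$. Then $(2-\varepsilon)d\le2d-s$. Moreover,
$$(\log N)^{1-\gamma}=O\big(d^{(1+1/r)(1-\gamma)}\big)=o(d),$$
whereas $s^2/d=\Omega(d)$. Both acceptance conditions hold.

*(b)* Take $d=\lceil\log\nu\rceil$, $s=s(d)$ and $c=\kappa/2000$. Then $\log N=O(d^2)$ and $s^2/d=\omega(\log d)$. So every fixed power of $\log N$ is $2^{o(s^2/d)}$, and both conditions again hold.

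*(c)* This is the Set Cover correspondence of Goldman & Kearns (1995). Given a Set Cover instance with $m$ elements, let $\mathcal X$ be its family of sets and let $h^*\equiv0$. For each element, add a hypothesis that errs on exactly the sets containing it. Then $|\mathcal H|\le m+1$, and $\mathrm{VC}(\mathcal V(T))=0$ if and only if $T$ is a cover.

A teacher with finite ratio must return a cover whenever one of size $B$ exists. Trying all $B$ therefore approximates Set Cover within $(1-\varepsilon)\ln(m+1)$. Approximation within $(1-\varepsilon')\ln m$ is NP-hard for every fixed $\varepsilon'>0$ (Dinur & Steurer, 2014). ∎

## A.4 THE RUNNING TIME

**Proof of Proposition 1.** Call a table *small* if its VC dimension is at most $t$. Given $m\times m$ tables $C_1,\ldots,C_m$, place them on disjoint domains $\mathcal X_1,\ldots,\mathcal X_m$ and add new points $x_1,\ldots,x_m$. Let $h^*\equiv0$. For each row of $C_i$, add a hypothesis that errs on $x_i$ and on the ones of that row. Call $\mathcal X_i\cup\{x_i\}$ group $i$, and run the teacher with $B=1$. Since $N=O(m^4)$, for large $m$ its output meets at most $m/2$ groups.

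A *test* consists of a position $i$ and small tables for all other positions. It accepts a table $C$ if the teacher's output avoids group $i$ when $C_i=C$.

We first show that accepted tables have VC dimension at most $\alpha(t+1)$. Every shattered set lies inside an error set, and hence inside one group. On group $j$ the class consists of $C_j$, extended by a constant coordinate, together with the zero vector. Its VC dimension there is at most $\mathrm{VC}(C_j)+1$. Teaching $x_i$ thus shows that $\mathrm{OPT}_1\le t+1$. If the output $T$ avoids group $i$, then $\mathrm{VC}(C)\le\mathrm{VC}(\mathcal V(T))\le\alpha(t+1)$.

Now let $\mathcal S$ be any nonempty set of small tables. Draw $C_1,\ldots,C_m$ independently and uniformly from $\mathcal S$, and draw $i$ uniformly. The output avoids group $i$ with probability at least $1/2$, so some test accepts at least half of $\mathcal S$. Repeating this on the tables not yet accepted gives at most $m^2+1$ tests that together accept every small table. Their disjunction is the required circuit. ∎

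## A.5 INSTANCE AWARE TEACHING

**Proof of Theorem 3.** Put $\tau=\xi/5$. Draw $m=O(|\mathcal X|/\tau^2)$ independent samples $S_1,\ldots,S_m\sim P^n$, and define
$$\hat L(T)=\frac1m\sum_{i=1}^m\max_{h\in\mathcal V(T\cup S_i)}R_P(h).$$
By Hoeffding's inequality and a union bound over the $2^{|\mathcal X|}$ datasets, with probability at least $0.99$ we have $|\hat L(T)-L(T)|\le\tau$ for every $T$. Assume this event, and let $T^*$ minimize $L$ among datasets of size at most $B$.

For $\lambda>0$, let the examiner accept $T$ if $\hat L(T)\le(1+\gamma)\lambda$. Otherwise it picks a hypothesis $h_i$ of largest risk in each $\mathcal V(T\cup S_i)$. It returns the distribution $\mu$ of $h_i$, where $i$ is drawn with probability $R_P(h_i)/(m\hat L(T))$.

If $h_i\in\mathcal V(T^*)$, then $h_i\in\mathcal V(T^*\cup S_i)$. Therefore, whenever $\lambda\ge\hat L(T^*)$,
$$\mu(\mathcal V(T^*))\le\frac{\hat L(T^*)}{\hat L(T)}\le\frac1{1+\gamma}\le1-\frac\gamma2.$$

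Run Algorithm 1 with $p=\gamma/2$ for $\lambda=\tau,2\tau,\ldots$, abandoning each run when it exceeds the rejection bound of Lemma 1. The first success occurs at some $\lambda\le\hat L(T^*)+\tau$. Its output has the stated size by Lemma 1, and
$$L(T)\le(1+\gamma)\big(L(T^*)+2\tau\big)+\tau\le(1+\gamma)L(T^*)+\xi.$$
There are $O(1/\tau)$ runs, and each takes polynomial time. ∎
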